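# Loss landscapes of linear networks on acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every local minimum of the square loss of a sequential linear network is global. We determine how this theorem depends on connectivity. For networks with one input layer and one output layer, it holds on every directed acyclic graph, at all widths, even when interior weights are pruned or frozen. For networks with several inputs and outputs, and no edge directly from an input to an output, we give a necessary and sufficient condition on the graph for it to hold at all widths. Finally, we find a sharp width that removes non-global local minima on every graph, for every differentiable convex loss.

## 1. Introduction

Modern networks are rarely chains of layers. They have skip connections, parallel branches, pruned weights, separate encoders for different inputs and separate heads for different tasks. The basic landscape theorem of deep learning, however, concerns chains. Baldi and Hornik [BH89] and Kawaguchi [Kaw16] showed that sequential linear networks have no non-global local minima under the square loss. Some sparse linear networks do have such minima [LSZ22, LRG23]. This leaves a natural question: *for which architectures is the theorem true?*

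The proofs for chains use the fact that the network computes a single product of matrices. On a general graph it computes a sum of products, one for each path, and these share factors and can cancel. A perturbation that improves one path disturbs the others.

Our first result is that this interference creates no bad minima when there is one input layer and one output layer. Changes of basis at the two ends cancel every effect of a perturbation except one Schur complement. Up to a scalar factor, that complement is affine in each weight, and this provides a direction of descent.

With several inputs or outputs, the answer depends on the graph. Call a path with no shortcut a *route*. The theorem holds at all widths exactly when the inputs of each output all use the same routes, and any two outputs use either the same routes or disjoint ones. Early fusion and a shared trunk with one-layer heads are safe. A private encoder for one input, or a private hidden layer in one head, is not.

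The paper makes three contributions.

1. A description of the local minima of every linear network with one input and one output, for any differentiable loss (Theorem 4.1).
2. A classification of the graphs without direct input–output edges whose square loss has no non-global local minima, for all widths and data (Theorem 5.1).
3. A width condition that excludes non-global local minima on any graph (Theorem 5.4). The resulting uniform threshold is sharp, even among networks that represent every linear map.

**Terminology.** A vertex is a whole layer and an edge is a whole weight matrix. Thus "one input" means one input layer, of any dimension. Local minima need not be strict.

## 2. Related work

**Sequential linear networks.** The results of [BH89, Kaw16] were simplified in [LK17]. Laurent and von Brecht [LvB18] allow any differentiable convex loss when there is no bottleneck. Zhang [Zha19] reduces deep chains to two-layer ones. Trager, Kohn and Bruna [TKB20] separate minima caused by the set of representable functions from those caused by the parametrization. Venturi, Bandeira and Bruna [VBB19] rule out spurious valleys. Section 4 extends this picture from chains to all graphs. We borrow from [LvB18] the device of moving a local minimum without changing the function it computes.

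**Other connectivity patterns.** Hardt and Ma [HM17] treat linear residual chains near the identity. Lin, Sun and Zhang [LSZ22] and Le, Riccietti and Gribonval [LRG23] give sufficient conditions and counterexamples for sparse networks, mainly with one hidden layer. Example 6.3 is related to the triangular factorization example in [LRG23]. We know of no earlier theorem of this kind for arbitrary acyclic graphs, and of no classification.

**Networks as quiver representations.** A matrix on each edge of a directed graph is a quiver representation, and networks are studied in these terms in [AJ21, GW22]. Ganev and Walters [GW22] show that subspace-preserving activations confine the forward pass to a minimal subnetwork, which they use for lossless compression. Theorem 5.4 uses the linear case of this observation: weights that read from outside that subnetwork do not affect the output.

**Paths, cuts and ranks.** That minors of path matrices are multi-affine is classical [Lin73]. We also use Menger's theorem, and the fact from network coding that generic weights attain several cut bounds at once [KM03].

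## 3. Linear networks on graphs

### 3.1. Architectures

An *architecture* is a finite directed acyclic graph $Q$ without multiple edges or isolated vertices. Its sources are *inputs*, its sinks are *outputs*, and both are *terminals*. The other vertices form the set $H$ of *hidden* vertices. A pair $(s,t)$ of an input and an output is *connected* if there is a path from $s$ to $t$.

A *linear network* assigns a width $d_v\ge1$ to each vertex and a matrix $W_e\in\mathbb R^{d_v\times d_u}$ to each edge $e:u\to v$. Let $n$ and $m$ be the total widths of the inputs and of the outputs.

### 3.2. The end-to-end matrix

Let $T_{vu}$ be the sum, over all paths from $u$ to $v$, of the product of the weights along the path, with $T_{vv}=I$. The network computes the block matrix
$$\mu(W)=(T_{ts})_{t,s}\in\mathbb R^{m\times n}.$$
Put $A_v=(T_{vs})_s\in\mathbb R^{d_v\times n}$ and $B_v=(T_{tv})_t\in\mathbb R^{m\times d_v}$. A path uses each edge at most once, so adding $\Delta$ to the weight of one edge $u\to v$ has the exact effect
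$$\mu\longmapsto\mu+B_v\Delta A_u. \tag{1}$$

We may also multiply the weights entering each output $t$ on the left by a matrix $g_t$, and those leaving each input $s$ on the right by a matrix $h_s$. The effect is
$$T_{ts}\longmapsto g_tT_{ts}h_s. \tag{2}$$
These matrices may be singular. They may also be rectangular, which changes the terminal widths.

### 3.3. Cuts

For a set $S$ of inputs and a set $T$ of outputs, a *cut* is a set of hidden vertices meeting every path from $S$ to $T$. Let $\rho(S,T)$ be the least total width of a cut, or $\infty$ if there is none.

The $(T,S)$ submatrix of $\mu$ has rank at most $\rho(S,T)$, as one sees by splitting each path at its first vertex in the cut. When $\rho(S,T)$ is finite and each terminal has at least that width, the bound is attained. Indeed, Menger's theorem gives $\rho(S,T)$ paths of neurons that share no hidden neuron. Give them distinct terminal coordinates, put weight one along them, and put zero elsewhere.

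### 3.4. Losses

Given $\ell:\mathbb R^{m\times n}\to\mathbb R$, let $L=\ell\circ\mu$. The *square loss* is $\ell(M)=\|MX-Y\|^2$, where the columns of $X$ and $Y$ are the samples. Matrix norms and inner products are Frobenius.

An *escape path* from $W$ is a continuous path from $W$ to a global minimizer along which $L\le L(W)$. We call $L$ *benign* if every local minimum is global and every point has an escape path. A *trap* is a non-global local minimum with no escape path.

## 4. One input and one output

Suppose $Q$ has one input and one output. In this section only, any entries of the matrices *between hidden vertices* may be frozen at any values. Freezing at zero models pruning, and freezing an edge at the identity models a residual connection. Let $\mathcal P$ be the resulting affine parameter space, and let $r$ be the largest rank of $\mu$ on $\mathcal P$.

By (2), the image of $\mu$ is the set $\mathcal M_r$ of matrices of rank at most $r$. If nothing is frozen, then $r=\min(m,n,\rho)$, where $\rho$ is the least width of a cut.

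**Theorem 4.1.** *Let $\ell$ be differentiable, let $W$ be a local minimum of $L$ on $\mathcal P$, and put $M=\mu(W)$. Then either $\nabla\ell(M)=0$, or $M$ has rank $r$ and is a local minimum of $\ell$ on $\mathcal M_r$.*

**Corollary 4.2.** *For every such network:*

1. *If $\ell$ is convex and differentiable and $r=\min(m,n)$, every local minimum is global.*
2. *The square loss is benign, for all widths and all data.*

Proofs are in Appendix A. To see the idea, suppose $M$ has rank $k<r$. Expand the relevant minors of size $k+1$ around $W$, and choose a minimal monomial that occurs. Perturbing only the weights in this monomial raises the rank, and flipping one sign reverses the resulting direction. The symmetries (2) remove the side effects and tilt that direction, which forces the gradient to vanish.

## 5. Several inputs and outputs

### 5.1. Routes

In Sections 5.1 and 5.2, assume that no edge joins an input directly to an output.

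A *route* of a connected pair $(s,t)$ is an inclusion-minimal set of hidden vertices containing the interior of a path from $s$ to $t$. Equivalently, it is the interior of a path in which no two non-consecutive vertices are adjacent. A route is nonempty and has a well-defined first and last vertex. Write $\mathcal R(s,t)$ for the set of routes.

We call $Q$ *coherent* if $\mathcal R(s,t)=\mathcal R(s',t')$ for all connected pairs such that

- $t=t'$, or
- some route of $(s,t)$ meets some route of $(s',t')$.

### 5.2. Classification

**Theorem 5.1.** *If $Q$ is coherent, the square loss is benign for all widths and all data. Otherwise there are widths and data, with $X$ invertible, for which it has a trap.*

The proof is in Appendix B. For a coherent graph, a polynomial change of variables splits the loss into independent instances of Corollary 4.2. For any other graph, we find hidden widths to which the next proposition applies.

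**Proposition 5.2.** *Suppose the hidden widths satisfy one of the following conditions.*

*(I) Some inputs $s_1,s_2$ and output $t$ have*
$$1\le\rho(s_2,t)<\rho(\{s_1,s_2\},t).$$

*(II) Some input $s$ and outputs $t_1,t_2$ have*
$$\rho(s,t_2)<\rho(s,\{t_1,t_2\})<\rho(s,t_1)+\rho(s,t_2).$$

*Then there are terminal widths and data, with $X$ invertible, for which the square loss has a trap.*

**Remark 5.3.** Some direct edges are easy to allow. If an input has an edge to every output, its blocks of $\mu$ can be taken as free variables. Completing the square in them leaves a square loss for the graph without that input, on projected data. Every square loss for the smaller graph arises in this way. An output with an edge from every input can be removed similarly. Hence Theorem 5.1 also decides which graphs with a single input, or with a single output, are always benign.

### 5.3. Wide networks

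Now let $Q$ be any architecture. Let $n_v$ be the total width of the inputs that reach $v$, and $m_v$ the total width of the outputs that $v$ reaches. A path is *wide* if $d_v\ge n_v$ at all its hidden vertices, or if $d_v\ge m_v$ at all of them.

**Theorem 5.4.** *Suppose every connected pair is joined by a wide path. For every differentiable convex $\ell$, every local minimum of $L$ is global. In particular, this holds on every graph whose hidden widths are at least $\min(m,n)$.*

The proof is in Appendix C.

## 6. Examples

**Example 6.1 (benign architectures).** Corollary 4.2 covers linear, non-convolutional ResNets, DenseNets and U-Nets, with any interior pruning, provided the weights at the input and output are fully trainable. Theorem 5.1 adds networks in which all inputs feed the first layer of a trunk and all outputs read its last layer.

**Example 6.2 (small traps).** The graph with branches $s_1\to u\to t$ and $s_2\to v\to t$ satisfies (I) when $d_u=d_v=1$. Our construction gives a trap of loss $7$, while loss $6$ is attainable. The graph $s\to v\to t_1$ with a second head $v\to w\to t_2$ satisfies (II) when $d_v=2$ and $d_w=1$. It has a trap of loss $3$, while loss $2$ is attainable.

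**Example 6.3 (the width $\min(m,n)$ is sharp).** Let $k\ge2$, and take scalar inputs $s_0,\dots,s_k$ and scalar outputs $t_0,\dots,t_k$. Join one hidden vertex to all of them, with weight vectors $a_j,b_i\in\mathbb R^k$. For all $i,j\ge1$, add a private hidden vertex between $s_j$ and $t_i$. All hidden widths are $k=\min(m,n)-1$.

This network represents every matrix. Choose nonzero $a_0,b_0$ with the required inner product, then choose the other $a_j,b_i$ to fit row and column $0$. The private paths fit the remaining entries.

Let $X=I$, and let $Y$ have the single nonzero entry $Y_{00}=1/2$. Take $a_0=b_0=0$ and $a_j=b_j=e_j$ for $j\ge1$, and choose the private weights so that $\mu=0$. Near this point,
$$L\ge\tfrac12|a_0|^2+\tfrac12|b_0|^2+\big(\langle b_0,a_0\rangle-\tfrac12\big)^2\ge\tfrac14 .$$
So it is a local minimum of loss $1/4$, while the global minimum is $0$. In contrast with Corollary 4.2(1), full expressivity does not suffice when there are several terminals.

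## 7. Conclusions and future work

For linear networks under the square loss, interior wiring between one input layer and one output layer never creates a bad local minimum. Bad minima appear when inputs have unequal access to an output, or when outputs share some of their routes but not all. Sufficient width removes them on every graph.

The classification does not cover graphs with several inputs, several outputs and direct edges that Remark 5.3 cannot remove. It also concerns all widths at once, and a criterion for a fixed graph with fixed widths remains open. Finally, our results describe the landscape and make no claim about the convergence of gradient descent.

## Appendix A. One input and one output

Write $gWh$ for the operation (2). It preserves $\mathcal P$, and $\mu(gWh)=g\,\mu(W)\,h$.

### A.1. Proof of Theorem 4.1

**Lemma A.1.** *Every minor of $\mu(W)$ has degree at most one in each scalar weight.*

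*Proof.* By (1), changing one scalar weight by $\tau$ adds $\tau$ times a fixed matrix of rank at most one. A determinant is affine along such a line. ∎

Let $k=\operatorname{rank}M$. After a change of basis at the input and output, with the corresponding change of $\ell$, we may assume $M=\operatorname{diag}(I_k,0)$. Put $G=\nabla\ell(M)$. Differentiating $\ell(gMh)$ at $g=I$, $h=I$ gives
$$GM^\top=0,\qquad M^\top G=0. \tag{3}$$
Hence $G=\operatorname{diag}(0,G_0)$.

Any matrix $M'$ near $M$ has an invertible top left $k\times k$ block $P$. Write
$$M'=\begin{pmatrix}P&U\\V&D\end{pmatrix},\qquad
g=\begin{pmatrix}P^{-1}&0\\-VP^{-1}&I\end{pmatrix},\qquad
h=\begin{pmatrix}I&-P^{-1}U\\0&I\end{pmatrix}.$$
Then
$$gM'h=\operatorname{diag}(I_k,Z),\qquad Z=D-VP^{-1}U, \tag{4}$$
and $g,h\to I$ as $M'\to M$. When $k=0$, read $Z=M'$ and $\det P=1$.

*Case $k=r$.* If $M'\in\mathcal M_r$ is near $M$, then $Z=0$. So $M'=\mu(g^{-1}Wh^{-1})$, and these weights are near $W$. Hence $\ell(M')\ge\ell(M)$.

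*Case $k<r$.* We show that $G_0=0$. Apply (4) to $M'=\mu(W+w)$, where $w$ is a small perturbation of the trainable scalars. Put
$$N(w)=\det P(w)\cdot Z(w).$$
Each entry of $N$ is a minor of $\mu(W+w)$ of size $k+1$. By Lemma A.1,
$$N(w)=\sum_J w^JN_J,\qquad w^J=\prod_{j\in J}w_j,$$
where $J$ ranges over sets of trainable scalars.

We have $N(0)=0$. Also $N\not\equiv0$, since otherwise $\mu$ would have rank at most $k$ on an open subset of $\mathcal P$, and so on all of it. Choose an inclusion-minimal $J$ with $N_J\ne0$. It is nonempty, and for $w$ supported on $J$,
$$Z(w)=\tau(w)N_J,\qquad \tau(w)=w^J/\det P(w).$$
The function $\tau$ tends to zero with $w$, and takes both signs arbitrarily near $w=0$.

Let $\mathcal U$ be an open neighborhood of $W$ on which $L\ge L(W)$. Fix $\hat g=\operatorname{diag}(I_k,g_0)$ and $\hat h=\operatorname{diag}(I_k,h_0)$ close enough to the identity that $\hat gW\hat h\in\mathcal U$. For small $w$ supported on $J$, the weights
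$$\hat g\,g(w)\,(W+w)\,h(w)\,\hat h$$
lie in $\mathcal U$ and compute $\operatorname{diag}(I_k,\tau g_0N_Jh_0)$. Therefore
$$\tau\,\langle G_0,g_0N_Jh_0\rangle+o(\tau)\ge0 .$$
Using both signs of $\tau$ gives $\langle G_0,g_0N_Jh_0\rangle=0$.

This polynomial identity holds for $g_0,h_0$ near the identity, hence for all $g_0,h_0$. Since $N_J\neq0$, the matrices $g_0N_Jh_0$ include all matrices of rank one. Thus $G_0=0$. ∎

### A.2. Proof of Corollary 4.2

In part (1), $\mathcal M_r$ is the whole matrix space. Both alternatives of Theorem 4.1 give $\nabla\ell(M)=0$, and convexity finishes the proof.

For part (2), the case $X=0$ is trivial. Otherwise write $X=K\tilde X$, where $K$ has independent columns and $\tilde X$ has orthonormal rows. Then
$$L(W)=\|\mu(WK)-Y\tilde X^\top\|^2+\text{const}.$$
The map $W\mapsto WK$ is an affine surjection onto the parameter space with input width $\operatorname{rank}X$. Discarding variables on which $L$ does not depend, we may assume $X=I$.

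*Local minima.* If $\nabla\ell(M)=0$, then $M=Y$. Otherwise $M$ has rank $r$ and is a local minimum on $\mathcal M_r$. By (3), the matrices $M$ and $Y-M$ have orthogonal row spaces and orthogonal column spaces. Their singular value decompositions therefore combine into one for $Y$.

Suppose a nonzero term $\sigma uv^\top$ of $M$ and a term $\sigma'u'v'^\top$ of $Y-M$ had $\sigma'>\sigma$. Replace the first by
$$\sigma(u\cos\theta+u'\sin\theta)(v\cos\theta+v'\sin\theta)^\top .$$
This preserves the rank and norm of $M$, and increases $\langle M,Y\rangle$ by $\sigma(\sigma'-\sigma)\sin^2\theta$. That contradicts local minimality. So $M$ consists of $r$ largest terms of $Y$, and is optimal by the Eckart–Young theorem.

*Escape paths.* A semialgebraic set has finitely many connected components, each path-connected [BCR98]. Let $\mathcal K$ be a component of a sublevel set of $L$. A minimizer of $L$ on $\mathcal K$ is a local minimum of $L$, and hence is global. So it suffices to show that $L$ attains its infimum on $\mathcal K$.

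Take $W\in\mathcal K$. Put $M=\mu(W)$, $\Pi=M^+M$ and $C=Y^\top Y$, where $M^+$ is the pseudoinverse. The convex function $g\mapsto L(gW)$ is minimized at $YM^+$, so $(YM^+)W\in\mathcal K$. For $h\in SO(n)$, the weights $W_h=(Yh^\top M^+)Wh$ compute $Yh^\top\Pi h$ and have loss
$$\varphi(h)=\operatorname{tr}C-\operatorname{tr}(Ch^\top\Pi h).$$

Let $h$ minimize $\varphi$ on the compact component of $\{\varphi\le\varphi(I)\}$ that contains $I$. Then $W_h\in\mathcal K$ and $L(W_h)\le L(W)$. Since $h$ is a critical point of $\varphi$, the projection $h^\top\Pi h$ commutes with $C$. So $L(W_h)$ is a sum of some of the eigenvalues of $C$. There are finitely many such sums, so the infimum on $\mathcal K$ is attained. ∎

## Appendix B. The classification

### B.1. Coherent graphs are benign

By coherence, $\mathcal R(s,t)$ depends only on $t$. Group the outputs into classes $T_j$ with a common set of routes $\mathcal R_j$. Routes of different classes are disjoint.

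Let $S_j$ be the set of inputs that reach $T_j$. Let $F_j$ and $E_j$ be the sets of first and last vertices of routes in $\mathcal R_j$. All edges from $S_j$ to $F_j$, and all edges from $E_j$ to $T_j$, are present. Since routes have no shortcuts, a route meets $\bigcup_jF_j$ only in its first vertex, and meets $\bigcup_jE_j$ only in its last.

*Step 1.* Every input that reaches $v\in F_j$ lies in $S_j$, so it has an edge to $v$. For each such edge $s\to v$, replace its weight by the new variable $T_{vs}$. The difference between the two involves only weights between hidden vertices and weights entering earlier vertices. The substitution is therefore triangular, and is a homeomorphism of the parameter space.

In the new variables, $\mu$ is the end-to-end matrix of the graph $Q'$ obtained by deleting all edges from hidden vertices into $\bigcup_jF_j$. The deleted weights no longer affect the loss, and all routes survive in $Q'$.

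A path in $Q'$ from an input to $T_j$ contains a route from $\mathcal R_j$. The first vertex of that route has no hidden predecessor in $Q'$. Hence:

$(*)$ The first hidden vertex of every path in $Q'$ from an input to $T_j$ lies in $F_j$.

*Step 2.* A vertex $v\in E_j$ is reached by a path that starts through $F_j$. By $(*)$, every output that $v$ reaches in $Q'$ lies in $T_j$. We may therefore make the transposed substitution, which deletes all edges from $\bigcup_jE_j$ to hidden vertices. Routes again survive. In the resulting graph, every path from an input to $T_j$ starts with an edge from $S_j$ to $F_j$, and ends with an edge from $E_j$ to $T_j$.

*Step 3.* Paths from inputs to different classes share no hidden vertex, since splicing them would contradict $(*)$. Within class $j$, concatenate $S_j$ into one input and $T_j$ into one output. The loss is now a sum of square losses of networks with one input and one output, in disjoint sets of variables. Each is benign by Corollary 4.2, and so is their sum. ∎

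### B.2. Choosing the widths

**Lemma B.1.** *If $Q$ is not coherent, some hidden widths satisfy (I) or (II).*

*Proof.* Suppose two connected pairs have different sets of routes. By minimality of routes, one pair has a route $P$ that contains no route of the other. Give the vertices of $P$ width $|H|+1$, and all other hidden vertices width one. Every cut for the first pair meets $P$, whereas $H\setminus P$ is a cut for the second. So the two pairs have different positive values of $\rho$.

If this happens for two pairs with the same output, we obtain (I).

Otherwise coherence fails for pairs $(s,t_1)$ and $(s',t_2)$ with $t_1\ne t_2$, whose routes meet at a vertex $v$. Then $s$ reaches $t_2$ through $v$, and $\mathcal R(s,t_2)=\mathcal R(s',t_2)$. So we may take $s'=s$.

Put $\rho_k=\rho(s,t_k)$ and $\rho=\rho(s,\{t_1,t_2\})$, and regard them as continuous functions of positive real widths. The open cones
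$$\mathcal O=\{\min(\rho_1,\rho_2)<\rho\},\qquad \mathcal O'=\{\rho<\rho_1+\rho_2\}$$
cover the positive orthant. The first paragraph shows that $\mathcal O$ is nonempty. If $\mathcal O'$ is nonempty too, the two cones meet, because the orthant is connected. Their intersection is an open cone, so it contains an integer point. That point satisfies (II), after swapping the outputs if necessary.

It remains to find a point of $\mathcal O'$. If $v$ lies on a route $P$, then $(H\setminus P)\cup\{v\}$ is a cut and $H\setminus P$ is not. So $v$ lies in an inclusion-minimal cut for each of the two pairs. Among all intersecting minimal cuts $C_1,C_2$ for the two pairs, choose ones with $|C_1\cup C_2|$ least. Use width one on $C_1\cup C_2$ and width $|H|+1$ elsewhere.

Let $C_1',C_2'$ be cuts of least width for the two pairs. They are inclusion-minimal and lie in $C_1\cup C_2$. Suppose $\rho=\rho_1+\rho_2$. Then $C_1'$ and $C_2'$ are disjoint, so we may assume $C_1'\ne C_1$. By minimality $C_1'\not\subseteq C_1$, so $C_1'$ meets $C_2$. Our choice of $C_1,C_2$ then forces
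$$C_1'\cup C_2=C_1\cup C_2.$$
As $C_2'$ avoids $C_1'$, it lies in $C_2$, and hence equals $C_2$. But $C_2$ meets $C_1'$, a contradiction. ∎

### B.3. Representable matrices

Fix the hidden widths. We consider three terminals, and realize matrices with zero weights at all other terminals. Let $\rho_1,\rho_2$ be the cut values of the two pairs, and let $\rho$ be their joint cut value.

**Lemma B.2.**

1. *For two inputs and one output, every $(M_1\ M_2)$ with $\operatorname{rank}M_1\le\rho-\rho_2$ and $\operatorname{rank}M_2\le\rho_2$ is representable.*
2. *For one input and two outputs, let $R_1,R_2$ be subspaces of the input space with $\dim R_k=\rho_k$ and $\dim(R_1+R_2)=\rho$. Every pair $M_1,M_2$ with row spaces contained in $R_1,R_2$ is representable.*

*Proof.* First give the three terminals width $\rho$. By Section 3.3, each of the three rank bounds is attained on a nonempty Zariski-open set of weights. Choose weights that attain all three, and let $M_1^*,M_2^*$ be the blocks they compute.

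In (1), the column spaces $U_k$ of $M_k^*$ satisfy $U_1+U_2=\mathbb R^\rho$. Choose a complement $U\subseteq U_1$ of $U_2$. Some linear map $g$ sends $U$ onto the column space of $M_1$ and $U_2$ onto that of $M_2$. Then $M_k=gM_k^*h_k$ for suitable $h_k$.

In (2), the row spaces of the $M_k^*$ have the same dimensions as the $R_k$, and so does their sum. Some $h$ therefore carries them onto the $R_k$. Then $M_k=g_kM_k^*h$ for suitable $g_k$.

In both cases the operation (2) finishes the proof. ∎

Let $P_R$ be the orthogonal projection onto a subspace $R$, and put $f_C(R)=\operatorname{tr}(P_RC)$. If $C=Y^\top Y$ and the rows of $Z$ lie in $R$, then
$$\|Z-Y\|^2=\operatorname{tr}C-f_C(R)+\|Z-YP_R\|^2. \tag{5}$$

Let $R^0=\operatorname{span}(e_i:i\in I)$, and suppose the $I\times I$ and $I^c\times I^c$ blocks of $C$ are diagonal. A nearby subspace $R$ is the graph of a small map $K:R^0\to(R^0)^\perp$. Expanding $P_R=\binom IK(I+K^\top K)^{-1}(I\ \ K^\top)$ gives
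$$f_C(R)=f_C(R^0)+\sum_{i\in I,\ j\notin I}\Big(2C_{ji}K_{ji}-(C_{ii}-C_{jj})K_{ji}^2\Big)+O(\|K\|^3). \tag{6}$$

### B.4. Proof of Proposition 5.2

It suffices to find a strict, non-global local minimum $M^0$ of $\ell$ on the image of $\mu$. Any preimage of $M^0$ is then a local minimum of $L$. Along a path from that preimage with $L\le\ell(M^0)$, the set of times at which $\mu=M^0$ is open and closed. So there is no escape path.

Give each terminal other than the three in question width one. Each extra output has target zero. Each extra input is zero except on one new sample, where it is one and all other inputs and targets are zero. This keeps $X$ invertible, and adds to the loss a positive definite quadratic form in the extra blocks of $\mu$. We may therefore ignore these terminals.

**Condition (I).** Put $a=\rho_2$ and $b=\rho$, so that $1\le a<b$. Split the standard basis of $\mathbb R^{b+2}$ into $e_1,\dots,e_4$ and two sets $D_1,D_2$, of sizes $b-a-1$ and $a-1$. Define the data as follows.

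- The input data $X_1$ has rows $e_1,e_4$ and $D_1$. Let $E$ be its row space, of dimension $b-a+1$.
- The input data $X_2$ has rows $e_2,e_1+e_3$ and $D_2$.
- The matrix $C$ has diagonal $(4,5,4,3,5,\dots,5)$, and its only other nonzero entries are $C_{13}=C_{31}=3$. Put $Y=C^{1/2}$.

The stacked matrix $X$ is invertible, and $C$ is positive definite. Let
$$R^0=\operatorname{span}(e_1,D_1)\oplus\operatorname{span}(e_2,D_2),\qquad
R'=\operatorname{span}(e_4,D_1)\oplus\operatorname{span}(e_1+e_3,D_2).$$
By Lemma B.2(1), both $M^0=YP_{R^0}X^{-1}$ and $YP_{R'}X^{-1}$ are representable. Since
$$f_C(R')-f_C(R^0)=(3+7)-(4+5)=1,$$
equation (5) shows that $M^0$ is not a global minimum.

For any $M=(M_1\ M_2)$, the row space $R$ of $MX$ satisfies
$$\dim(R\cap E)=\operatorname{rank}M-\operatorname{rank}M_2.$$
In particular, $M^0$ has rank $b$ and $M_2^0$ has rank $a$. Both cut bounds are attained, so every representable $M$ near $M^0$ has these same ranks. Its space $R$ is then the graph of a small map $K:R^0\to\operatorname{span}(e_3,e_4)$, and $R\cap E$ has codimension one in $E$.

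Consider the map $p+q\mapsto q-Kp$, where $p\in R^0$ and $q\perp R^0$. Its kernel is $R$, so its restriction to $E$ has rank one. It sends $e_4$ to $e_4$ and $e_1$ to $-Ke_1$. Hence $K_{31}=0$.

This removes the only linear term in (6). For every other entry $K_{ji}$, we have $C_{ii}-C_{jj}\ge1$. Thus
$$f_C(R)\le f_C(R^0)-\|K\|^2+O(\|K\|^3).$$
By (5), $M^0$ is a strict local minimum.

**Condition (II).** Take input and output widths $\rho+1$, and $X=I$. Assign to each coordinate $i$ a type $\theta(i)\subseteq\{1,2\}$ and numbers $c_i^1,c_i^2$:

| Coordinates | Type | $(c_i^1,c_i^2)$ |
|---|---|---|
| $i=1$ | $\{1,2\}$ | $(3,1)$ |
| $i=2$ | $\{1\}$ | $(1,0)$ |
| $i=3$ | $\varnothing$ | $(0,3)$ |
| $\rho_1+\rho_2-\rho-1$ others | $\{1,2\}$ | $(4,4)$ |
| $\rho-\rho_2-1$ others | $\{1\}$ | $(4,0)$ |
| $\rho-\rho_1$ others | $\{2\}$ | $(0,4)$ |

The counts are nonnegative and sum to $\rho+1$. Put
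$$C_k=\operatorname{diag}(c^k),\qquad Y_k=C_k^{1/2},\qquad R_k^0=\operatorname{span}(e_i:k\in\theta(i)).$$
The spaces $R_k^0$ have dimensions $\rho_k$, and their sum has dimension $\rho$. By Lemma B.2(2), the pair $M_k^0=Y_kP_{R_k^0}$ is representable.

Changing the first three types to $\{1\},\varnothing,\{1,2\}$ preserves all three dimensions. It raises their contribution to $f_{C_1}+f_{C_2}$ from $5$ to $6$. So $M^0$ is not a global minimum.

The row space of $M_k^0$ is exactly $R_k^0$, so all three cut bounds are attained. A representable pair near $M^0$ therefore has row spaces $R_k$ near $R_k^0$, with the same three dimensions. In particular, $R_1\cap R_2$ is near $R_1^0\cap R_2^0$.

For each $i$ of nonempty type, choose the vector
$$e_i+\sum_{j:\ \theta(i)\not\subseteq\theta(j)}Z_{ji}\,e_j\ \in\ \bigcap_{k\in\theta(i)}R_k .$$
It exists because this intersection is a graph over the corresponding coordinate subspace. Set all other entries of $Z$ to zero. Then $Z$ is small and $R_k=(I+Z)R_k^0$. The graph map of $R_k$ has entries $Z_{ji}+O(\|Z\|^2)$, so (6) gives
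$$\sum_k\big(f_{C_k}(R_k)-f_{C_k}(R_k^0)\big)=-\sum_{\theta(i)\not\subseteq\theta(j)}\gamma_{ij}Z_{ji}^2+O(\|Z\|^3),$$
where
$$\gamma_{ij}=\sum_{k\in\theta(i)\setminus\theta(j)}(c_i^k-c_j^k).$$

All these coefficients are positive:

- Among the first three coordinates, $\gamma_{12}=\gamma_{13}=\gamma_{23}=1$.
- If $i>3$, each summand is at least $4-3$.
- If $j>3$, each summand has $c_j^k=0<c_i^k$.

By (5), $M^0$ is a strict local minimum. ∎

Section B.1, Lemma B.1 and Proposition 5.2 together prove Theorem 5.1.

## Appendix C. Wide networks

We prove Theorem 5.4. Let $W$ be a local minimum, and put $G=\nabla\ell(\mu(W))$. The image of $\mu$ lies in the linear space of matrices supported on the blocks of connected pairs. By convexity, it suffices to show that $G_{ts}=0$ for each connected pair $(s,t)$.

Let $s=v_0\to\dots\to v_k=t$ be a wide path. Reversing the graph and transposing if necessary, assume $d_{v_i}\ge n_{v_i}$ for $0<i<k$. Let $a<k$ be the largest index with $\operatorname{rank}A_{v_a}=n_{v_a}$. It exists because $a=0$ qualifies.

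For $a<i<k$, the matrix $A_{v_i}$ has rank less than $d_{v_i}$. Choose a unit vector $z_i$ with $z_i^\top A_{v_i}=0$. Let $z_k\in\mathbb R^{d_t}$ be arbitrary. For each $a<i<k$, add $\tau_iz_{i+1}z_i^\top$ to the weight of the edge $v_i\to v_{i+1}$.

By induction along a topological order, none of the matrices $A_v$ changes. So $\mu$ is unchanged, and for small $\tau$ the perturbed weights are again a local minimum. By (1), stationarity in the edge $v_a\to v_{a+1}$ gives
$$B_{v_{a+1}}(\tau)^\top\,G\,A_{v_a}^\top=0. \tag{7}$$

Let $G_t$ be the block row of $G$ belonging to $t$. If $a+1=k$, then (7) says $G_tA_{v_a}^\top=0$.

Otherwise, take the coefficient of $\prod_{a<i<k}\tau_i$ in the polynomial identity (7). The only path from $v_{a+1}$ that uses all the perturbed edges is the remainder of our path, so
$$z_{a+1}z_k^\top G_tA_{v_a}^\top=0.$$
Since $z_k$ is arbitrary, again $G_tA_{v_a}^\top=0$.

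The $n_{v_a}$ columns of $A_{v_a}$ that belong to inputs reaching $v_a$ are independent, and its other columns are zero. Hence $G_t$ vanishes on all those inputs, including $s$. ∎
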